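# Exact learning dynamics of deep linear state space models for next-step prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the learning dynamics of a deep stack of state space models (SSMs). The model is linear, has one channel, and starts at or near the identity map with orthonormal state filters. It is trained by gradient flow on the population loss for next-step prediction of a stationary sequence, whose spectrum is positive with summable Fourier coefficients. In the limit of large depth and state size, the network is at every training time the optimal linear predictor for the data corrupted by white noise, and the noise level decreases according to an explicit law. For ARMA data, its poles follow the root locus of the Kalman filter. We bound the error of this solution with $A,B,C$ all trained, when the depth is large compared with the memory of one layer.

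For the Gaussian likelihood, with identically initialized layers and $A,B$ fixed, we also treat every finite depth $K$. The spectral condition number $\kappa$ enters the convergence time as $\kappa^{1/K}$, and this exponent is sharp. The upper bound for gradient flow persists when $A$ and $B$ are trained, for kernels of fixed length and a sufficiently long delay-line initialization.

## 1 Introduction

Deep SSMs are a standard architecture for long sequences [1]. Smékal et al. [2] proposed to study their training in the frequency domain, following the exact solutions for deep linear networks [3]. They solved a one-layer model with $A$ fixed and suggested that the strongest covariances are learned first. They also wrote down the equations for $K$ layers, leaving open their analysis and the dynamics of $A$.

The obstacle is causality. If the response of a layer could be chosen freely at each frequency, the problem would split into scalar deep networks. In a causal layer the magnitude constrains the phase, and every gradient couples all frequencies.

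We overcome this coupling for next-step prediction with single-channel linear layers initialized near the identity. There are three contributions:

- **A closed-form solution for deep stacks.** For the squared loss and for the likelihood, the limiting network at time $t$ is the optimal predictor for the data plus white noise of an explicit variance $1/s(t)$. We prove a finite-size error bound that needs neither tied layers nor frozen $A,B$ (Section 3).
- **The convergence time at every depth.** For the likelihood, with identical layers and fixed $A,B$, we prove upper and lower bounds that scale as $\kappa^{1/K}$, for gradient flow and for gradient descent (Section 4).
- **Convergence with a trained state-transition matrix.** With truncated kernels and a long enough delay line, the same rate of gradient flow holds, up to a factor of two, when all parameters are trained. The movement of $A$ need not be small (Section 5).

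Earlier analyses of learning in linear recurrent models concern one recurrent layer [4–8]. For stacks, expressivity [9] and critical points and invariants [10] have been studied, and [11] relates trained two-layer autoregressive models to latent state estimation. In feed-forward networks, depth is known to act as a preconditioner [12] and to change training-time exponents [13], and identity initialization is analyzed in [14]. Our limit equation is the relative, or natural, gradient rule for whitening [15, 16]. There it is a designed algorithm, whereas here it arises from plain gradient flow. Fast convergence of cascaded predictors was observed in [17], with each stage adapted independently. To our knowledge, no closed-form trajectory was known for a causal deep SSM trained end to end. All proofs are in Appendix A.

## 2 Deep state space models in the Fourier domain

Let $z=e^{-j\omega}$ be the unit delay. An integral without limits is the average over the unit circle, $\langle f,g\rangle=\operatorname{Re}\int f\bar g$, and $\|f\|$ is the corresponding norm. All functions have real Fourier coefficients, and $P_+$ keeps the nonnegative powers of $z$.

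The input $u$ is a centered stationary sequence with spectral density $S$. Throughout, $S$ has absolutely summable Fourier coefficients and is scaled so that
$$1/\kappa\le S\le 1,\qquad\text{and we set}\quad \Lambda=1+\log\kappa .$$

A layer has parameters $\theta=(A,B,C,D)$ and state size $N$. Its recurrence and frequency response are
$$x_i=Ax_{i-1}+Bu_i,\qquad y_i=Cx_{i-1}+Du_i,\qquad g(z)=D+zC(I-zA)^{-1}B. \tag{1}$$
A stack of $K$ layers has response $H=g_1\cdots g_K$. Its prediction of $u_i$ is $u_i-(Hu)_i/H(0)$, which depends only on the past. The loss is
$$\mathcal L=\int\rho-2\log H(0),\qquad \rho=S|H|^2. \tag{2}$$
We consider two regimes.

- **Squared loss.** Every $D_l$ is fixed at $1$, and $\mathcal L$ is the mean squared prediction error.
- **Likelihood.** The $D_l>0$ are trained. Up to a constant, $\mathcal L$ is twice the Gaussian negative log-likelihood per step, with predictive variance $H(0)^{-2}$.

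Each layer has its own parameters, which follow
$$\dot\theta_l=-\frac1{2K}\nabla_{\theta_l}\mathcal L. \tag{3}$$
Gradient descent with step $\eta$ is the Euler scheme for (3). At the initialization below, the factor $1/K$ gives $H$ the same initial velocity at every depth.

The reference initialization is $\theta_0=(A_0,B_0,0,1)$, where $A_0$ is stable and the pair is *input-normal*:
$$A_0A_0^\top+B_0B_0^\top=I .$$
This says that the state filters are orthonormal, as in Laguerre and Takenaka–Malmquist layers [18]. The simplest example is the *delay line*: $A_0e_i=e_{i+1}$ for $i<N$, $A_0e_N=0$, and $B_0=e_1$.

Let $V$ be the space of responses (1) with $(A,B)=(A_0,B_0)$, and let $P_V$ be the orthogonal projection onto it. Put
$$R=\max_{|z|\le1}\|(I-zA_0)^{-1}\|,\qquad M=\max_{0\ne f\in V}\|f\|_\infty^2/\|f\|^2 .$$
For the delay line, $V$ consists of the polynomials of degree at most $N$, with $R\le N$ and $M=N+1$.

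**Proposition 1.** *The map $(C,D)\mapsto g$ is an isometry onto $V$, and $V=\{p/q:\deg p\le N\}$ with $q(z)=\det(I-zA_0)$. Let $\mathcal L_{\rm opt}=1+\int\log S$. Every stable stack with $H(0)>0$ satisfies*
$$\mathcal L-\mathcal L_{\rm opt}\ \ge\ \int(\rho-1-\log\rho)\ \ge\ 0,\qquad \int\rho\le 2(\mathcal L+\log\kappa). \tag{4}$$

By the Kolmogorov–Szegő theorem, $\mathcal L_{\rm opt}$ is the least value of (2) over all causal filters.

## 3 Exact learning dynamics at large depth

In a very deep stack each layer stays near the identity, so its parameters act almost linearly on $\varphi=\log H=\sum_l\log g_l$. For large state size this suggests the equation
$$\dot\varphi=\Pi\big(1-Se^{2\operatorname{Re}\varphi}\big),\qquad\varphi_0=0. \tag{5}$$
Here $\Pi=P_+$ for the likelihood, and $\Pi f=P_+f-\int f$ for the squared loss. We first solve (5), and then prove that finite networks follow the solution.

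Let $\Phi(s)=\int\log(1+sS)$. Define an increasing function $s(t)$, which tends to infinity, by
$$\int_0^{s(t)}e^{\Phi(\sigma)}d\sigma=\frac{e^{2t}-1}2\quad\text{(likelihood)},\qquad \int_0^{s(t)}e^{-\Phi(\sigma)}d\sigma=t\quad\text{(squared loss)}. \tag{6}$$

**Proposition 2.** *Equation (5) is solved by $\varphi^\infty_t=\log H^\infty_t$, where $H_t^\infty$ is the minimum-phase filter with $H^\infty_t(0)>0$ and*
$$|H^\infty_t|^2=\frac{\dot s(t)}{1+s(t)S}. \tag{7}$$
*The residual spectrum $\rho_t^\infty=S|H_t^\infty|^2$ is at most $2$. For the likelihood, we also have $\rho^\infty_t\ge S$ and*
$$e^t-1\le s(t)\le\frac{e^{2t}-1}2,\qquad\int_0^\infty\|1-\rho_t^\infty\|_\infty\,dt\le3\Lambda .$$

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ for which the following holds in both regimes. Let every layer start within Euclidean distance $r$ of $\theta_0$, with $\|\sum_l\log g_l\|_\infty\le r$. Train $A_l,B_l,C_l$, and also $D_l$ for the likelihood, by (3). For $T\ge1$ set*
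$$\epsilon=\max_{t\le T}\min_{f\in V}\|P_+\rho^\infty_t-f\|_\infty,\qquad \delta=\Lambda R^3T\Big(r+\frac{\Lambda RT}K\Big)+T\epsilon .$$
*If $\delta\le c_0$, then the flow exists on $[0,T]$, every layer remains stable, and*
$$\max_{t\le T}\|\log H_t-\log H_t^\infty\|\le C_0T\delta .$$
*For delay lines and fixed $S,T$, the error tends to zero whenever $N\to\infty$, $K/N^4\to\infty$ and $rN^3\to0$.*

The solution has a direct meaning. Since $|H^\infty_t|^{-2}$ is proportional to $S+1/s(t)$, the filter $H_t^\infty/H_t^\infty(0)$ is the optimal prediction-error filter for
$$u+\text{independent white noise of variance }1/s(t).$$
Training lowers this noise from infinity to zero. The two losses traverse the same predictors at different speeds.

The solution also fixes the order of learning. We have $\rho^\infty_t=(\dot s/s)\,\lambda_t$, where
$$\lambda_t(\omega)=\frac{sS(\omega)}{1+sS(\omega)},\qquad \frac{d\lambda}{d\log s}=\lambda(1-\lambda).$$
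Every frequency therefore follows the sigmoid of [2, 3] on the common clock $\log s$, and is half learned when $s=1/S(\omega)$. In this setting the strongest frequencies are learned first, as suggested in [2]. For the likelihood, the half-learning time lies between $\frac12\log(1+2/S(\omega))$ and $\log(1+1/S(\omega))$.

In this regime each $A_l$ moves little. The state-transition matrix of the end-to-end map, however, moves macroscopically, and its eigenvalues can be written down.

**Corollary 4.** *Let $S=|b|^2/|a|^2$, where $a,b$ are real polynomials of degree at most $n$ with no zeros in the closed unit disc. At every time, $H^\infty_t$ has a realization with $n$ states. The nonzero eigenvalues of its state-transition matrix are the roots in $0<|\mu|<1$ of*
$$a(\mu)a(1/\mu)+s(t)\,b(\mu)b(1/\mu)=0. \tag{8}$$

Equation (8) is the symmetric root locus of the steady-state Kalman filter [19], with training time in the role of the signal-to-noise ratio. For AR(1) data, with $a=1-\alpha z$, $\alpha\ne0$ and $b$ constant, the single pole solves
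$$\mu+1/\mu=\big(1+\alpha^2+b^2s(t)\big)/\alpha .$$

## 4 Learning dynamics at finite depth

In this section we use the likelihood, start all layers exactly at $\theta_0$, and keep $A,B$ fixed. The depth and state size are arbitrary. By symmetry the layers remain equal, so $H=g^K$ and the loss is
$$F(g)=\int S|g|^{2K}-2K\log g(0).$$
The useful feature of this function is that it is convex at every depth.

**Proposition 5.** *The common layer follows*
$$\dot g=-\frac{\nabla F(g)}{2K^2}=\frac1KP_V\Psi(g),\qquad \Psi(g)=\frac1{g(0)}-S|g|^{2K-2}g. \tag{9}$$
*On $\{g\in V:g(0)>0\}$, the function $F$ has a unique minimizer $g_*$, with value $\mathcal L_*$. For every $g$ in this set,*
$$F(g)-\mathcal L_*\ge K\int S^{1/K}|g-g_*|^2,\qquad \|\nabla F(g)\|^2\ge\frac{K}{\kappa^{1/K}}\big(F(g)-\mathcal L_*\big). \tag{10}$$

Thus one layer of a depth-$K$ stack sees the spectrum $S^{1/K}$, whatever its poles and state size.

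The value $\mathcal L_*$ is optimal among stacks of identical layers. At finite $N$, a stack of different layers may do better. For delay lines $\mathcal L_*\to\mathcal L_{\rm opt}$ as $N\to\infty$, because the minimum-phase function with modulus $S^{-1/(2K)}$ is a uniform limit of polynomials.

**Theorem 6.** *In the setting of this section, gradient flow satisfies*
$$\mathcal L_t-\mathcal L_*\le(\log\kappa)\exp\Big(-\frac{t}{2K\kappa^{1/K}}\Big). \tag{11}$$
*After $m$ steps of gradient descent with $\eta\le1/(5\Lambda M)$,*
$$\mathcal L_m-\mathcal L_*\le(\log\kappa)\exp\Big(-\frac{\eta m}{4K\kappa^{1/K}}\Big).$$

The exponent $1/K$ cannot be improved, and a larger constant step does not help.

**Theorem 7.** *In the setting of this section, let $\kappa\ge15$ and suppose that $S\le2/\kappa$ on a fraction $p>0$ of the frequencies. Put $v=\int S$ and*
$$\Gamma=\frac{pK}2\Big((\kappa/15)^{1/K}-1\Big)-2 .$$
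*To reach $\mathcal L\le\mathcal L_{\rm opt}+p/2$, gradient flow needs time at least $\Gamma/2$. Gradient descent needs at least*
$$\frac{v^2(1-v)^2}{32\Lambda^3}\,\Gamma$$
*steps, for every constant step size that keeps $D>0$ and the loss at most its initial value.*

As an example, take the AR($n$) spectrum $S=|2+z|^{-2n}$ with $n\ge2$, a delay line with $N=n$, and any depth $K$ dividing $n$. Every such depth represents the optimum exactly, with $g_*=(2+z)^{n/K}$. From $|2+z|^2=5+4\cos\omega$ we get $\kappa=9^n$. Considering the frequencies within $n^{-1/2}$ of $0$ and of $\pi$, we may take $p=1/(\pi\sqrt n)$, and $e^{-2}p\le v\le\int|2+z|^{-2}=1/3$. With the best such step size, gradient descent therefore reaches excess loss $p/2$ in $9^{n/K}$ steps, up to factors polynomial in $n$. This is exponential for one layer and polynomial for $n$ layers.

Convexity also shows that, in this setting, the closed form (7) becomes accurate at a depth that does not grow with the state size or the training time.

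**Proposition 8.** *In the setting of this section, with delay lines and $K\ge\Lambda$, there is an absolute constant $C_1$ such that for all $t\ge0$,*
$$\limsup_{N\to\infty}\,K\big\|g_t-(H_t^\infty)^{1/K}\big\|\le C_1\Lambda^2/K .$$

The factor $K$ on the left accounts for the $K$ layers that each contribute this error.

## 5 Learning the state-transition matrix

We now train a dense $A$ together with $B,C,D$, at any depth $K\ge1$. We keep the likelihood and the identical initialization, and start from a delay line. Each layer's convolution kernel is truncated after a fixed number $L$ of lags:
$$g(z)=D+\sum_{k=0}^{L-1}CA^kB\,z^{k+1}. \tag{12}$$
In this section $\mathcal L_*$ is the minimum of $F$ over polynomials of degree at most $L$ with $g(0)>0$. We allow $N=\infty$, in which case the state space is $\ell^2$, $A_0$ is the forward shift, and $A-A_0$ is Hilbert–Schmidt.

Training could slow down if it made the vectors $B,AB,A^2B,\dots$ nearly dependent. For the infinite delay line this cannot happen.

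**Proposition 9.** *For $N=\infty$, at every training time and for all real $c_0,\dots,c_{L-1}$,*
$$\Big\|\sum_kc_kA^kB\Big\|^2\ge\sum_kc_k^2 .$$

The proof starts from the conservation of $AA^\top+BB^\top-A^\top A-C^\top C$, which is known from norm-balanced realizations and recurrent network training [20, 21]. We combine it with a Fredholm index argument.

**Theorem 10.** *In the setting of this section, for $N=\infty$, gradient flow exists for all time, the parameters converge, and (11) holds. There is also an $N_0=N_0(S,K,L)$ such that the same is true for every finite $N\ge N_0$, with $4K\kappa^{1/K}$ in place of $2K\kappa^{1/K}$.*

Our proof gives no explicit bound on $N_0$. The lower bounds of Theorem 7 are not claimed when $A$ is trained.

## 6 Conclusion

For next-step prediction from identity initialization, a very deep single-channel linear SSM learns by passing through the optimal predictors of progressively less noisy data. This determines the order in which frequencies are learned and the paths of the end-to-end poles. Under the likelihood, a stack of identical layers with fixed $A,B$ takes a $K$-th root of the condition number. In the model of Section 5, training $A$ and $B$ preserves the upper bound.

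Our arguments use the commutativity of single-channel layers and the structure of the prediction loss. Channel mixing, general supervised targets and nonlinear connections remain open.

## Appendix A: Proofs

Constants in $O(\cdot)$ are absolute.

### Proof of Proposition 1

Iterating the input-normal identity gives $\sum_kA_0^kB_0B_0^\top(A_0^\top)^k=I$. Hence $\|g\|^2=D^2+\|C\|^2$ and $\dim V=N+1$. By Cramer's rule every element of $V$ is $p/q$ with $\deg p\le N$, and the dimensions agree.

Jensen's inequality for analytic functions gives $2\log H(0)\le\int\log|H|^2$. Thus $\mathcal L\ge\int(\rho-\log\rho)+\int\log S$. Both parts of (4) follow, the second because $\log\rho\le\rho/2$. ∎

### Proof of Proposition 2

Since $0\le\Phi(\sigma)\le\log(1+\sigma)$, (6) defines $s$ for all $t\ge0$, with $s(0)=0$ and $\dot s(0)=1$. Put
$$\ell=\log\frac{\dot s}{1+sS},\qquad \varphi=P_+\ell-\frac12\int\ell,\qquad \rho=Se^{\ell},\qquad m=\int\rho .$$
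By the Wiener–Lévy theorem, $\ell$, $\varphi$ and $\rho$ are smooth curves in the algebra of absolutely convergent Fourier series. We have $2\operatorname{Re}\varphi=\ell$, so $e^\varphi$ is the filter (7). Also $\frac d{dt}\Phi(s)=m$.

For the likelihood, $\dot s=e^{2t-\Phi(s)}$. Hence $\dot\ell=2-m-\rho$, and
$$\dot\varphi=2-m-P_+\rho-(1-m)=P_+(1-\rho).$$
For the squared loss, $\dot s=e^{\Phi(s)}$. Hence $\dot\ell=m-\rho$ and $\dot\varphi=m-P_+\rho$. Both equations are (5).

For the squared loss, $\dot m=m^2-\int\rho^2\le0$. Thus $m\le1$, $\dot\rho\le\rho(1-\rho)$, and $\rho\le1$.

For the likelihood, $\dot\rho=\rho(2-m-\rho)$. This gives $\dot m\le2m(1-m)$, so $m\le1$ and
$$\rho(1-\rho)\le\dot\rho\le\rho(2-\rho).$$
Comparison with logistic equations gives $S\le\rho\le2$ and $1-\rho\le a(t):=\min(1,\kappa e^{-t})$. In particular $1-m\le a$. Wherever $y=\rho-1$ is nonnegative, $\dot y\le2a-y$. Therefore $y\le2\int_0^te^{\tau-t}a(\tau)d\tau$. Since $\int_0^\infty a\,dt=\Lambda$, the integral bound follows. Finally, $\frac d{dt}\log\dot s=2-m\in[1,2]$ gives the bounds on $s$. ∎

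### Proof of Theorem 3

*Step 1: one layer.* Suppose $\|\theta-\theta_0\|\le d\le1/(16R)$. Write $X=(I-zA)^{-1}$, and let $X_0$ be its value at $\theta_0$. Since $\|B_0\|\le1$, on the closed disc we have
$$\|X\|\le2R,\qquad\|X-X_0\|\le2R^2d,\qquad|g-1|\le5Rd<\tfrac12 .$$
So the layer is stable and $\log g$ is analytic. Its gradient in $(A,B,C,D)$ is
$$J_\theta(z)=g^{-1}\big(z^2X^\top C^\top B^\top X^\top,\ zX^\top C^\top,\ zXB,\ 1\big),$$
with the last entry omitted for the squared loss. The bounds above give
$$\|J_\theta\|=O(R),\qquad\|J_\theta-J_{\theta_0}\|=O(R^2d).$$
By Proposition 1, the nonzero entries of $J_{\theta_0}$ form an orthonormal basis of $\Pi V$.

*Step 2: the layers stay close to $\theta_0$.* While all layers satisfy the hypothesis of Step 1, put $\varphi=\sum_l\log g_l$. Then $\mathcal L=\int(Se^{2\operatorname{Re}\varphi}-2\operatorname{Re}\varphi)$, and (3) becomes
$$\dot\theta_l=\frac1K\int(1-\rho)\overline{J_{\theta_l}}. \tag{13}$$
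The initial loss is at most $e^{2r}+2r\le2$, and the loss decreases. By (4), $\int|1-\rho|\le5\Lambda$. Up to time $T$, every layer is therefore within $d=O(r+\Lambda RT/K)=O(\delta/R^3)$ of $\theta_0$. For small $c_0$ this is less than $1/(32R)$. By continuation, the flow exists and these estimates hold on all of $[0,T]$.

*Step 3: the end-to-end equation.* We have $\dot\varphi=\sum_lJ_{\theta_l}\cdot\dot\theta_l$. Substitute (13) and replace each $J_{\theta_l}$ by $J_{\theta_0}$. This gives
$$\|\dot\varphi-P_V\Pi(1-\rho)\|_\infty=O(\Lambda R^3d).$$
Define
$$\psi_t=\int_0^tP_V\Pi(1-\rho_\tau)\,d\tau\in\Pi V,\qquad \zeta=\varphi-\psi .$$
Then $\|\zeta\|_\infty\le r+O(\Lambda R^3dT)=O(\delta)$.

*Step 4: comparison.* The curve $\dot\varphi^\infty_t$ is continuous in the supremum norm and stays within $2\epsilon$ of $\Pi V$. Interpolating best approximations on a fine time grid, and integrating, gives a $C^1$ curve $\chi_t\in\Pi V$ with $\chi_0=0$ and $\|\dot\chi-\dot\varphi^\infty\|_\infty\le3\epsilon$. (If $\epsilon=0$, take $\chi=\varphi^\infty$.) Thus $\|\chi-\varphi^\infty\|_\infty\le3\delta$.

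Put $\xi=\psi-\chi\in\Pi V$ and $\tilde\rho=Se^{2\operatorname{Re}(\chi+\zeta)}$. Since $\rho^\infty\le2$, we have $\|\tilde\rho-\rho^\infty\|_\infty=O(\delta)$. Since $\rho=\tilde\rho\,e^{2\operatorname{Re}\xi}$,
$$\langle\xi,\tilde\rho-\rho\rangle=\int\tilde\rho\,(\operatorname{Re}\xi)\big(1-e^{2\operatorname{Re}\xi}\big)\le0 .$$
By (5), $\langle\xi,1-\rho^\infty\rangle=\langle\xi,\dot\varphi^\infty\rangle$. Consequently
$$\frac12\frac d{dt}\|\xi\|^2=\langle\xi,1-\rho-\dot\chi\rangle\le\langle\xi,\rho^\infty-\tilde\rho\rangle+\langle\xi,\dot\varphi^\infty-\dot\chi\rangle\le O(\delta)\|\xi\| .$$
As $\xi_0=0$, we get $\|\xi\|=O(T\delta)$. The bound follows from $\varphi-\varphi^\infty=\xi+\zeta+(\chi-\varphi^\infty)$.

Finally, $\{\rho^\infty_t:t\le T\}$ is compact in the algebra of absolutely convergent Fourier series. Its Fourier tails therefore vanish uniformly, so $\epsilon\to0$ for delay lines. Together with $R\le N$, this proves the last claim. ∎

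### Proof of Corollary 4

Normalize signs so that $a(0)>0$. By the Fejér–Riesz theorem, $|a|^2+s|b|^2=|c_s|^2$ on the circle, where $c_s$ is a real polynomial of degree at most $n$, zero-free in the closed disc, with $c_s(0)>0$. By (7), $H_t^\infty=\sqrt{\dot s}\,a/c_s$. Its companion realization has $n$ states and $\det(I-zA)=c_s(z)/c_s(0)$. The nonzero eigenvalues are the reciprocals of the roots of $c_s$. These are the roots of $c_s(\mu)c_s(1/\mu)$ in the punctured disc, and this product is the left side of (8). ∎

### Proof of Proposition 5

The loss is invariant under permutations of the layers, so equal layers remain equal. The gradient in one layer is $\nabla F/K$, and $\nabla F=-2KP_V\Psi$. This gives (9). The function $F$ is strictly convex and tends to infinity as $\|g\|\to\infty$ or $g(0)\to0$. It therefore has a unique minimizer $g_*=p_*/q$.

Put $\nu=S|g_*|^{2K-2}$. Stationarity says that
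$$\int\nu f\bar g_*=\frac{f(0)}{g_*(0)}\qquad\text{for all }f\in V. \tag{14}$$
Let $h=g-g_*$. Convexity of $x\mapsto x^K$ and of $-\log$ gives
$$F(g)-F(g_*)\ge K\int\nu\big(2\operatorname{Re}(h\bar g_*)+|h|^2\big)-2K\frac{h(0)}{g_*(0)}=K\int\nu|h|^2 .$$

We use the following classical facts [22, §§1.5, 1.7]. Let $w$ be integrable and positive almost everywhere. There is exactly one polynomial $p$ of degree at most $N$ with $p(0)>0$ and
$$\int wz^k\bar p=\frac{\mathbf 1_{k=0}}{p(0)}\qquad(0\le k\le N),$$
namely the reversed orthonormal polynomial. It has no zeros in the closed disc. Moreover, every polynomial $f$ of degree at most $N$ satisfies the Bernstein–Szegő identity $\int w|f|^2=\int|f|^2/|p|^2$.

By (14), this applies to $p_*$ with $w=\nu/|q|^2$. Hence
$$\int\nu|h|^2=\int|h|^2/|g_*|^2 .$$
Average these two equal quantities with weights $1/K$ and $1-1/K$. The weighted arithmetic–geometric mean inequality gives
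$$\int\nu|h|^2=\int\Big(\frac{S|g_*|^{2K-2}}K+\frac{K-1}{K|g_*|^2}\Big)|h|^2\ge\int S^{1/K}|h|^2 .$$
This proves the first part of (10). For the second, combine $F(g)-\mathcal L_*\le\|\nabla F(g)\|\,\|h\|$ with $\|h\|^2\le\kappa^{1/K}(F(g)-\mathcal L_*)/K$. ∎

### Proof of Theorem 6

Initially $F(1)=\int S\le1$, so $F(1)-\mathcal L_*\le\log\kappa$. Along the flow, $\dot F=-\|\nabla F\|^2/(2K^2)$, and (10) gives (11).

On the sublevel set $\{F\le F(1)\}$, the definition of $F$ and (4) give
$$g(0)^{-2}\le e,\qquad\int S|g|^{2K}\le2\Lambda. \tag{15}$$
By Hölder's inequality, $\int S|g|^j\le2\Lambda$ for all $0\le j\le2K$. The second derivative of $F$ in a direction $h\in V$ is therefore at most
$$2K(2K-1)\int S|g|^{2K-2}|h|^2+2K\frac{h(0)^2}{g(0)^2}\le\beta\|h\|^2,\qquad\beta=10K^2\Lambda M .$$
A descent step is $g\mapsto g-c\nabla F$ with $c=\eta/(2K^2)\le1/\beta$. Apply Taylor's formula along the ray $g-\tau\nabla F$, up to its first exit from the sublevel set. It shows that no exit occurs before $\tau=2/\beta$, and that the step lowers $F$ by at least $c\|\nabla F\|^2/2$. By (10), the excess loss is multiplied by at most $1-\eta/(4K\kappa^{1/K})$. ∎

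### Proof of Theorem 7

*A small loss requires a large norm.* Suppose $F(g)\le\mathcal L_{\rm opt}+p/2$, and put $E=\rho-1-\log\rho$. By (4), $\int E\le p/2$. Also $E>1$ wherever $\rho<e^{-2}$. Hence, on a set of measure at least $p/2$,
$$|g|^{2K}=\rho/S\ge\kappa/(2e^2)\ge\kappa/15 .$$
On the complement we use $K(|g|^2-1)\ge\log(\rho/S)\ge-1-E$. Integrating gives
$$K(\|g\|^2-1)\ge\Gamma. \tag{16}$$

*Gradient flow.* By (9), $K\frac d{dt}\|g\|^2=2(1-\int\rho)\le2$. With (16), this gives $t\ge\Gamma/2$.

*The step size is bounded.* The first iterate is $g_1=1+(\eta/K)(1-P_VS)$. We have
$$\|P_VS\|^2\le\|P_+S\|^2=\frac12\Big(\int S^2+v^2\Big)\le\frac{v(1+v)}2 .$$
Thus $\langle S,g_1\rangle\ge v\big(1+\eta(1-v)/(2K)\big)$. Jensen's inequality for the probability density $S/v$, together with (15), gives
$$2\Lambda\ge\int S|g_1|^{2K}\ge v\Big(1+\frac{\eta(1-v)}{2K}\Big)^{2K}\ge\eta v(1-v).$$
So $\eta\le\bar\eta:=2\Lambda/(v(1-v))$. Note that $\bar\eta\ge8$.

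*Growth in one step.* Let $g,g'$ be consecutive iterates. Both satisfy (15), so Hölder's inequality gives $\int S|g|^{2K-1}|g'|\le2\Lambda$. The update of the constant coefficient gives
$$g'(0)/g(0)\le1+\eta(e+2\sqrt e\,\Lambda)\le1+7\eta\Lambda .$$
It follows that
$$K(\|g'\|^2-\|g\|^2)=\eta\langle\Psi(g),g+g'\rangle\le\eta(2+2\Lambda+7\eta\Lambda)\le8\Lambda\bar\eta^2=\frac{32\Lambda^3}{v^2(1-v)^2}.$$
Summing over the steps and using (16) completes the proof. ∎

### Proof of Proposition 8

Write $\varphi=\varphi^\infty$, $\rho=\rho^\infty$, $f=e^{\varphi/K}$, and $\xi=g-P_Vf$. Convexity of $F$ gives $\langle\xi,\Psi(g)-\Psi(P_Vf)\rangle\le0$. By (9), and since $\xi_0=0$,
$$K\|\xi_t\|\le\int_0^t\Big(\|\Psi(P_Vf)-\Psi(f)\|+\|P_+\Psi(f)-K\dot f\|\Big)d\tau .$$
As $N\to\infty$, $P_Vf\to f$ uniformly on the circle and on $[0,t]$. Hence the first term and $\|P_Vf-f\|$ vanish in the limit.

For the second term, $P_+(1/\bar f)=1/f(0)$ and $K\dot f=fP_+(1-\rho)$. Therefore
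$$P_+\Psi(f)-K\dot f=P_+\big((1-\rho)(1/\bar f-1)\big)-(f-1)P_+(1-\rho).$$
By Proposition 2, $0\le2\operatorname{Re}\varphi\le\log(2\kappa)\le\Lambda\le K$. So $|f-1|$ and $|1/f-1|$ are at most $2|\varphi|/K$. By M. Riesz's theorem, $P_+$ is bounded on $L^4$, which gives
$$\|\varphi\|_{L^4}=O(\Lambda),\qquad\|P_+(1-\rho)\|_{L^4}=O(\|1-\rho\|_\infty).$$
The second term is thus $O(\Lambda\|1-\rho\|_\infty/K)$. By Proposition 2, its integral over all time is $O(\Lambda^2/K)$. ∎

### Proof of Proposition 9

The layers remain equal and follow $\dot\theta=-\nabla_\theta F/(2K^2)$. This vector field is bounded and Lipschitz on bounded subsets of $\{D\ge e^{-1/2}\}$. The loss decreases and is bounded below. Hence $D\ge e^{-1/2}$, and $\|\theta_t-\theta_0\|\le\sqrt{t\log\kappa}$ by Cauchy–Schwarz. So the flow exists for all time, and the same argument applies to finite $N$.

Let $\gamma_k$ be the derivative of $F$ in the coefficient $CA^kB$. Then
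$$\nabla_CF=\sum_k\gamma_k(A^kB)^\top,\quad \nabla_BF=\sum_k\gamma_k(CA^k)^\top,\quad \nabla_AF=\sum_k\gamma_k\sum_{i+j=k-1}(CA^i)^\top(A^jB)^\top. \tag{17}$$
Both $(\nabla_AF)A^\top+(\nabla_BF)B^\top$ and $A^\top\nabla_AF+C^\top\nabla_CF$ equal $\sum_k\gamma_k\sum_{i+j=k}(CA^i)^\top(A^jB)^\top$. So $AA^\top+BB^\top-A^\top A-C^\top C$ is conserved. For the infinite shift its initial value is zero.

Define $W:\mathbb R\oplus\ell^2\to\ell^2$ by $W(c,x)=cB+Ax$. The conservation law reads
$$WW^\top=A^\top A+C^\top C. \tag{18}$$
Initially $W$ is unitary. At later times it is a compact perturbation of a unitary, so it has Fredholm index zero. Below $1$, the spectra of $WW^\top$ and $W^\top W$ therefore consist of the same eigenvalues with the same finite multiplicities, including the eigenvalue zero.

Suppose that at some time the least such eigenvalue is $\mu<1$. Let $E$ and $E'$ be the corresponding eigenspaces of $WW^\top$ and $W^\top W$. For $x\in E$, (18) gives
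$$\mu\|x\|^2=\|W(0,x)\|^2+|Cx|^2\ge\mu\|x\|^2+|Cx|^2 .$$
Thus $Cx=0$ and $(0,x)\in E'$. Since the dimensions agree, $E'=\{0\}\oplus E$. The inclusions $WE'\subset E$ and $W^\top E\subset E'$ now yield
$$AE\subset E,\qquad A^\top E\subset E,\qquad B\perp E,\qquad C|_E=0. \tag{19}$$

For this fixed $E$, (19) defines a closed affine subspace of parameters. On it, all the vectors $A^jB$ and $(CA^i)^\top$ lie in $E^\perp$, so the gradient (17) is tangent to it. By uniqueness of solutions, (19) also held at time zero. But the forward shift has no complex eigenvector, and hence no nonzero finite-dimensional invariant subspace. This is a contradiction.

Therefore $W^\top W\succeq I$, which means $\|cB+Ax\|^2\ge c^2+\|x\|^2$. Apply this repeatedly to $c_0B+A(c_1B+A(\cdots))$. ∎

### Proof of Theorem 10

Put $\mathcal E=F-\mathcal L_*$ and $\alpha=K\kappa^{-1/K}$.

*Infinite state size.* By (17) and Proposition 9, the gradient in $(C,D)$ has norm at least that of the gradient in $g$. Proposition 5, applied to polynomials of degree at most $L$, gives $\|\nabla_\theta F\|^2\ge\alpha\mathcal E$. This proves (11). It also gives
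$$\|\dot\theta\|\le-2\alpha^{-1/2}\frac d{dt}\sqrt{\mathcal E}$$
while $\mathcal E>0$. So the trajectory has finite length and converges, and its closure $\mathcal T$ is compact.

*Finite state size.* Let $Q_N$ project a parameter increment onto the first $N$ coordinates of $B$ and $C$, the leading $N\times N$ block of $A$, and $D$. If $\theta-\theta_0$ lies in its range, the later state coordinates form an $A$-invariant subspace annihilated by $C$. Then (12) coincides with the $N$-state model. The finite flow is therefore
$$\dot\theta^N=-\frac{Q_N\nabla_\theta F(\theta^N)}{2K^2}.$$
Since $Q_N\to I$ uniformly on compact sets, Gronwall's inequality gives $\theta^N\to\theta$ uniformly on bounded time intervals.

The map $\theta\mapsto[B,AB,\dots,A^{L-1}B]$ is Lipschitz on bounded sets, and its first $N$ rows converge to it uniformly on $\mathcal T$. By Proposition 9, there is thus an $r>0$ such that, for all large $N$, these $N$ rows have least singular value at least $3/4$ throughout the $r$-neighborhood of $\mathcal T$. While the finite flow is in that neighborhood,
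$$\|Q_N\nabla_\theta F\|^2\ge\frac\alpha2\,\mathcal E. \tag{20}$$

Choose $T$ with $2\sqrt{2\mathcal E(\theta_T)/\alpha}<r/4$. For all large $N$, the finite flow stays within $r/4$ of $\mathcal T$ on $[0,T]$, and $2\sqrt{2\mathcal E(\theta^N_T)/\alpha}<r/2$. By the length estimate above, it travels less than $r/2$ after time $T$ for as long as (20) holds. So it never leaves the neighborhood. Hence (20) holds at all times, which gives the stated rate and the convergence of the parameters. ∎
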